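# The Tradeoff Between Functional Lifetime and Delay in Regular Sensor Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Giridhar and Kumar analyzed the functional lifetime of regular sensor networks with unlimited delay, and left open its tradeoff with delay and throughput. This paper studies the lifetime when every route is limited to $h$ hops. The sensors are spread evenly within distance $N$ of a collector, have equal energies and data, and relay without processing. Sending a unit of data over distance $x$ costs $x^\alpha$, and receiving it costs any fixed amount.**

**In the plane with $\alpha=2$, as $h,N\to\infty$, the optimal lifetime is asymptotic to $\sqrt h\,(\phi+\sin\phi\cos\phi)/N^2$, where $\phi=\min\{\ln N/\sqrt h,\ \pi/2\}$. Thus $\Theta(\ln^2N)$ hops are necessary and sufficient to retain any fixed fraction $p\in(0,1)$ of the unconstrained lifetime. Under the protocol model of interference with small packets, the same curve is attained with each packet in transit for at most $h$ slots, at asymptotically full throughput.**

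**On the line with $\alpha\ge2$, and in the plane with $\alpha>2$, polynomially many hops are necessary. There we find the order of the lifetime for every $h$. When $h$ is large but well below saturation, the leading constant is a principal eigenvalue of the $\alpha$-Laplacian.**

## I. Introduction

Suppose that battery-powered sensors fill a region of radius $N$ around a collector, and that each must repeatedly deliver a fixed quantity of data to it. The number of repetitions possible before some battery is exhausted is the *functional lifetime* of Giridhar and Kumar [1]. Since transmission energy grows faster than distance, lifetime favors many short hops. But each hop takes time, and the strategies of [1] use routes with as many as $N$ hops. That paper deliberately sets delay aside, and names the tradeoff among lifetime, throughput and delay as an open problem.

Without a delay constraint, lifetime maximization is a linear program [2]. It is solved in [1] for a class of regular linear networks, and to within a constant factor for a planar network of concentric rings. Njoya et al. [3] obtain related formulas for a ring model with compression. Ergen and Varaiya [4] and Yildiz, Temiz and Tavli [5] add hop limits to the optimization and study their effect numerically. El Gamal and Mammen [6] give scaling laws relating delay to energy per bit in networks with many source-destination pairs. The saving of $h^{\alpha-1}$ from cutting one hop into $h$ equal hops is familiar from that setting, and we use it too. However, energy per bit does not determine lifetime, because a sensor cannot spend another sensor's battery. We are not aware of an earlier determination of the hop-limited lifetime of the networks in [1].

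We address three questions:

- How far can the routes of [1] be shortened without losing most of the lifetime?
- What does an optimal strategy look like when hops are scarce?
- Does a strategy with short routes and long lifetime have to give up throughput?

We assume equal energies and data, and path loss without absorption. The placements we allow include both regular networks of [1]. The results are as follows.

1) In dimension $d\in\{1,2\}$ with $\alpha\ge2$ and $\alpha>d$, the lifetime grows as $h^{\alpha-1}$ until $h$ reaches order $N^{(\alpha-d)/(\alpha-1)}$. We obtain the exact constant when $h\to\infty$ more slowly than this.
2) In the plane with $\alpha=2$, we obtain the asymptotically exact lifetime as $h,N\to\infty$ at any relative rate. It is $(\frac\pi2+o(1))\sqrt h/N^2$ up to $h=(\frac2\pi\ln N)^2$, and then levels off towards $2\ln N/N^2$.
3) In the latter case, under the protocol model [7], this lifetime is attained with a delay of $h$ slots and throughput tending to the maximum possible. This determines the three-way tradeoff to first order.

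The square root has a simple informal explanation. The sensors between radii $r$ and $2r$ hold energy of order $r^2$. With it they can send a constant amount of data directly to the collector, or carry $T$ units across their annulus in about $T$ hops. Delivering $T$ units therefore takes about $T$ annuli, and hence about $T^2$ hops.

As in [8], delay is counted from the moment a packet leaves its source. The time needed to collect everything, including waiting at the sources, is measured by the throughput.

Section II gives the model and two basic lemmas. Sections III and IV treat $\alpha>d$ and $\alpha=d=2$, respectively. Section V draws the scaling consequences, and Section VI concludes. Two technical lemmas are proved in the Appendix.

## II. Model, Assumptions and the Hop-Limited Linear Program

Let $X$ be the half-line $[0,\infty)$ if $d=1$, and the plane if $d=2$. The collector is at the origin. Fix an infinite set $V\subset X\setminus\{0\}$ of sensor positions.

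**Assumption**: There are constants $\rho,D>0$ and a partition of $X$ into cells $Q_x$, $x\in V$, each of measure $1/\rho$, such that every point of $Q_x$ is within distance $D$ of $x$.

This is a form of the uniform spreading of [9]. We call $x$ the *owner* of the points of $Q_x$. The linear array of [1] satisfies the assumption. So does its planar network, whose $i$th ring has radius $i$ and carries $Mi$ equally spaced sensors: cut the annulus between radii $\sqrt{i(i-1)}$ and $\sqrt{i(i+1)}$ into $Mi$ equal sectors. Bounded perturbations of these networks also qualify.

The network is $V_N=\{x\in V:|x|\le N\}$, and $n=|V_N|$. Each sensor has one unit of energy and one unit of data per repetition. Sending a unit from $x$ to $z$ costs $|x-z|^\alpha$, where $\alpha\ge2$. Receiving a unit costs a sensor $f_R\ge0$. Unlike [1], we do not need $f_R$ to be small. Implied constants may depend on $V$, $\alpha$ and $f_R$, and $N$ is always taken sufficiently large.

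A *route* is a sequence $P=(x_0,\dots,x_k)$ of sensors ending at the collector $x_k=0$. Let $e_x(P)$ be the energy spent by $x$ when one unit follows $P$. The hop-limited lifetime $L_h$ is the value of the following program over routes with $k\le h$:

$$
\begin{aligned}
&\text{Max } L\quad\text{subject to:}\\
&\sum_{P:\,x_0=x}\lambda_P=L,\qquad \sum_P\lambda_Pe_x(P)\le1\quad(x\in V_N),\qquad \lambda_P\ge0 .
\end{aligned}\tag{1}
$$

By flow decomposition, $L_\infty:=L_n$ is the functional lifetime of [1]. As there, upper bounds come from weak duality. Given weights $w(x)\ge0$, the *price* of a route is $\sum_{j<k}w(x_j)|x_j-x_{j+1}|^\alpha$.

*Lemma 1:* If every route from $x$ with at most $h$ hops has price at least $y(x)$, then $L_h\sum_xy(x)\le\sum_xw(x)$.

**Proof.** Multiply the energy constraint of $x$ by $w(x)$, sum over $x$, and drop the reception costs. □

Lower bounds come from randomized strategies that we call *radial rules*. A source $x$ draws $\xi$ uniformly from $Q_x$, and sets $s=|\xi|$ and $r_0=\min\{s,N-D\}$. From a law depending only on $s$, it then draws radii

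$$r_0>r_1>\dots>r_k>r_{k+1}=0,\qquad 0\le k\le h-1 .$$

The data passes through the owners of the points $r_j\xi/s$, $1\le j\le k$, and then goes to the collector. These owners belong to $V_N$. A hop from a sensor to itself is skipped. Splitting the data according to the route probabilities gives a solution of (1).

*Lemma 2:* Suppose that always $(r_0-r_1+4D)^\alpha\le A$. Suppose also that, for each $s$, the measure

$$I\mapsto \mathbb E\sum_{j=1}^k\mathbf 1\{r_j\in I\}\big((r_j-r_{j+1}+2D)^\alpha+f_R\big)$$

has density at most $G(s,r)$. Put $\bar G(r)=r^{1-d}\int_0^{N+D}G(s,r)s^{d-1}ds$. Then the rule achieves a lifetime $L$ with

$$\frac1L\le A+\max_{z\in V_N}\ \rho\int_{Q_z}\bar G(|\zeta|)\,d\zeta .$$

**Proof.** Let every source send one unit. Its first hop has length at most $r_0-r_1+4D$, and so costs it at most $A$. The hop made by relay $j$ has length at most $r_j-r_{j+1}+2D$.

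Summed over all sources, the laws of $\xi$ are dominated by $\rho\,d\xi$ on $\{|\xi|\le N+D\}$. Charge each relay's energy to the point $r_j\xi/s$. In polar coordinates, the total charge has density at most $\rho\bar G(|\zeta|)$ at $\zeta$. Sensor $z$ pays the charge that falls in $Q_z$. □

The last term in Lemma 2 is an average over a cell, since $Q_z$ has measure $1/\rho$.

To discuss throughput we need a model of time. A *schedule* cuts the data into packets of a common size $\sigma$. In keeping with the fluid assumption of [1], $\sigma$ may be arbitrarily small. In each slot a sensor sends at most one packet. We use the protocol model [7] with a fixed $\Delta>0$: whenever $x$ sends to $z$, every other transmitter $x'$ must satisfy

$$|x'-z|\ge(1+\Delta)|x-z|. \tag{2}$$

A schedule has *lifetime* $L$ if it delivers at least $L$ units from every sensor within the energy budgets. If it uses $S$ slots, its *throughput* is $nL/(\sigma S)$. Its *delay* is the largest number of slots from a packet's first transmission through its last.

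By (2), the collector receives at most one packet per slot, so throughput is at most 1. A schedule with delay $h$ has lifetime at most $L_h$.

## III. Lifetime of Linear Networks, and of Planar Networks with $\alpha>2$

In this section $\alpha>d$. Define

$$\beta=\frac{\alpha-d}{\alpha-1},\qquad \mu=\inf_\chi\frac{\int_0^1|\chi'(t)|^\alpha t^{d-1}dt}{\int_0^1|\chi(t)|^\alpha t^{d-1}dt}, \tag{3}$$

where $\chi$ ranges over nonzero functions in $C^1[0,1]$ with $\chi(0)=0$. Thus $\mu$ is the principal radial eigenvalue of the $\alpha$-Laplacian, with a zero condition at the collector and a free outer boundary.

### A. Upper Bound on Lifetime

*Theorem 1:* Let $\alpha>d$. Uniformly in $h\ge1$, we have $L_h=O(\min\{h,N^\beta\}^{\alpha-1}/N^\alpha)$. As $h,N\to\infty$,

$$L_h\le(\mu+o(1))\,h^{\alpha-1}/N^\alpha .$$

**Proof.** With $w=1$, Hölder's inequality allows $y(x)=|x|^\alpha/h^{\alpha-1}$ in Lemma 1. This gives $L_h=O(h^{\alpha-1}/N^\alpha)$. With $w(x)=|x|^{-\alpha}$, the last hop of every route has price 1, and $\sum_x w(x)=O(1)$. This gives $L_h=O(N^{-d})$. Since $\beta(\alpha-1)-\alpha=-d$, the first claim follows.

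For the second, fix $\chi$ as in (3) and $\epsilon>0$. Choose $\eta>0$ so that $\chi'$ varies by at most $\epsilon$ on intervals of length $\eta$. Set

$$w(x)=\big(|\chi'(|x|/N)|+\epsilon\big)^\alpha,\qquad y(x)=\frac{N^\alpha|\chi(|x|/N)|^\alpha}{h^{\alpha-1}} .$$

If all hops of a route have length at most $\eta N$, then

$$N|\chi(|x_0|/N)|\le\sum_jw(x_j)^{1/\alpha}|x_j-x_{j+1}|,$$

so by Hölder's inequality its price is at least $y(x_0)$. Any other route has price at least $(\epsilon\eta N)^\alpha$, which exceeds $y(x_0)$ once $h$ is large.

By the Assumption, $\frac1n\sum_xF(|x|/N)\to d\int_0^1F(t)t^{d-1}dt$ for continuous $F$. Apply Lemma 1, pass to the limit, let $\epsilon\to0$, and take the infimum over $\chi$. □

### B. Attaining the Upper Bound

Lemma 5 in the Appendix provides an increasing concave function $\psi$, with $\psi(0)=0$ and $\psi(1)=1$, such that

$$t^{d-1}\psi'(t)^{\alpha-1}=\mu\int_t^1\psi(u)^{\alpha-1}u^{d-1}du,\qquad 0<t<1 . \tag{4}$$

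In particular, $0<\psi'(t)=O(t^{\beta-1})$ on $(0,1)$. The strategy is to space the relays equally in the coordinate $\psi$. Equation (4) then says that sensors at all distances drain at the same rate.

*Theorem 2:* Let $\alpha>d$. Uniformly in $h\ge1$,

$$L_h=\Theta\big(\min\{h,N^\beta\}^{\alpha-1}/N^\alpha\big).$$

If $h\to\infty$ and $h=o(N^\beta)$, then $L_h=(\mu+o(1))\,h^{\alpha-1}/N^\alpha$.

**Proof.** Direct transmission gives $L_1\ge N^{-\alpha}$, and $L_h$ is nondecreasing in $h$. So we may assume $2\le h\le N^\beta$. Fix $\epsilon\in(0,\frac12]$, and put $H=h-1$ and $R=(1+\epsilon)N$. Take $N$ large enough that $R\ge N+D$. We write $C_\epsilon$ for constants that may depend on $\epsilon$.

Given $s$, let $\tau=\max\{\psi(s/R),\epsilon\}/H$. Draw $U$ uniformly from $(0,1)$, and define $r_j$ by

$$\psi(r_j/R)=\psi(r_0/R)-(j-U)\tau$$

for all $j\ge1$ that make the right side positive. There are at most $H$ such $j$.

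Put $\ell(s,r)=R\tau/\psi'(r/R)$. Every hop lowers $\psi$ by at most $\tau$, so concavity gives $r_j-r_{j+1}\le\ell(s,r_j)$ for $0\le j\le k$. Since $r_0/R\le1/(1+\epsilon)$ and $H\le N$, we may take $A=C_\epsilon(N/H)^\alpha$ in Lemma 2.

The relay radii have intensity $1/\ell(s,r)$ on $(0,r_0)$. Also $(\ell+2D)^\alpha+f_R\le(1+\epsilon)\ell^\alpha+C_\epsilon$. We may therefore take

$$G(s,r)=\mathbf 1\{r<r_0\}\big((1+\epsilon)\ell(s,r)^{\alpha-1}+C_\epsilon/\ell(s,r)\big).$$

With $t=r/R$, the first term contributes to $\bar G(r)$ at most

$$\frac{(1+\epsilon)R^\alpha}{H^{\alpha-1}}\cdot\frac{\int_t^1\max\{\psi(u),\epsilon\}^{\alpha-1}u^{d-1}du}{t^{d-1}\psi'(t)^{\alpha-1}} . \tag{5}$$

Concavity gives $\psi(u)\ge u$, so the maximum with $\epsilon$ matters only if $t<\epsilon$. In that case it adds at most $\epsilon$ to an integral that is at least $\int_{1/2}^1u^{\alpha+d-2}du$. By (4), the expression (5) is thus $(1+O(\epsilon))N^\alpha/(\mu H^{\alpha-1})$.

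Next, $1/\ell(s,r)\le C_\epsilon HN^{-\beta}r^{\beta-1}$, so the second term contributes at most $C_\epsilon HN^{d-\beta}r^{\beta-d}$. The function $|\zeta|^{\beta-d}$ is integrable on the unit ball and at most 1 outside it. Its averages over the cells are therefore uniformly bounded.

Since $\alpha-d+\beta=\alpha\beta$, Lemma 2 yields

$$\frac1{L_h}\le\frac{N^\alpha}{\mu H^{\alpha-1}}\left(1+O(\epsilon)+\frac{C_\epsilon}{H}+C_\epsilon\Big(\frac H{N^\beta}\Big)^\alpha\right).$$

Together with Theorem 1, this gives the first claim on taking $\epsilon=\frac12$. For the second, pass to the limit and then let $\epsilon\to0$. □

On the line, $\mu=(\alpha-1)\big(\frac{\pi}{\alpha\sin(\pi/\alpha)}\big)^\alpha$ by Lemma 5. For $\alpha=2$ and $1\ll h\ll N$, the lifetime is therefore asymptotic to $\pi^2h/(4N^2)$.

## IV. Lifetime of Planar Networks with $\alpha=2$

Now let $\alpha=d=2$. This is the case in which [1] finds a logarithmic gain over nearest neighbor routing. Define

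$$\phi=\min\Big\{\frac{\ln N}{\sqrt h},\frac\pi2\Big\},\qquad \Psi(h,N)=\sqrt h\,(\phi+\sin\phi\cos\phi). \tag{6}$$

Note that $\sqrt h\,\phi\le\Psi\le2\sqrt h\,\phi$. In particular, $\Psi\to\infty$ as $h,N\to\infty$.

### A. Upper Bound on Lifetime

*Theorem 3:* Let $\alpha=d=2$. As $h,N\to\infty$,

$$N^2L_h\le\big(1+O(h^{-1/3}\ln h)\big)\big(\Psi(h,N)+O(1)\big).$$

**Proof.** For a sensor at radius $r$, set

$$\theta(r)=\min\Big\{\frac{\ln(N/r)}{\sqrt h},\frac\pi2\Big\},\qquad w(r)=\frac{\cos^2\theta(r)}{r^2}. \tag{7}$$

By Lemma 6 in the Appendix, Lemma 1 applies with

$$y(x)=1-2\theta(|x|)-6h^{-1/3}\ln h .$$

Let $n(r)$ count the sensors within radius $r$. It vanishes for small $r$, and equals $\pi\rho r^2+O(r)$ for $r\ge1$. Hence $\sum_x\ln(N/|x|)=\int_0^Nn(r)\,dr/r=O(n)$, and

$$\sum_xy(x)=n\big(1-O(h^{-1/3}\ln h)\big).$$

The sensors within radius 1 contribute $O(1)$ to the total weight. Since $w(r)\le r^{-2}$ and $|w'(r)|\le3r^{-3}$, integration by parts against $n(r)-\pi\rho r^2$ gives

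$$\sum_xw(|x|)=2\pi\rho\int_1^N\cos^2\theta(r)\frac{dr}r+O(1)=\pi\rho\,\Psi(h,N)+O(1).$$

The result follows from Lemma 1 and $n=\pi\rho N^2+O(N)$. □

The weights (7) make all distances equally attractive for the final hop. Reaching radius $r$ from the rim in $h$ hops costs about $\sin^2\theta(r)$, and transmitting from there to the collector costs $\cos^2\theta(r)$.

### B. Attaining the Upper Bound

Fix $0<a<\omega<\pi/2$ and $0<\epsilon<1$. Let $H\to\infty$ through integers satisfying

$$\omega\sqrt H\le(1-\epsilon)\ln N . \tag{8}$$

Constants may now depend on $a,\omega,\epsilon$ and $\Delta$. Define

$$g(v)=\frac12\Big(1+\frac{\cos^2\omega}{\cos^2v}\Big),\qquad Z=\int_a^\omega g(v)\,dv .$$

Direct integration shows that $2\int_0^\omega g=\omega+\sin\omega\cos\omega$, and that

$$g(\theta)+\frac1{\cos\theta}\int_\theta^\omega g(v)\sin v\,dv=1,\qquad 0\le\theta\le\omega . \tag{9}$$

Consider the following radial rule. Independently of $\xi$ and of each other, draw $v$ with density $g/Z$ on $[a,\omega]$, and $U$ uniformly from $(0,1)$. Set $\theta_0=0$ and $\theta_{H+1}=v$, and define $\theta_j\in(0,v)$ by

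$$\sin\theta_j=\frac{j-U}H\sin v,\qquad 1\le j\le H .$$

Call $R_j=(N-D)e^{-\sqrt H\theta_j}$ the $j$th *station*. If $r_0\le(N-D)e^{-a\sqrt H}$, the data is sent directly to the collector. Otherwise it is relayed at all stations $R_j<r_0$, the last of which is $R_{H+1}$.

*Lemma 3:* This rule uses at most $H+2$ hops, and achieves lifetime at least $(1-o(1))\,2Z\sqrt H/N^2$.

**Proof.** Let $\delta_j=\ln(R_j/R_{j+1})=\sqrt H(\theta_{j+1}-\theta_j)$. Consecutive sines differ by at most $(\sin v)/H$, with equality for $1\le j<H$. Hence

$$\delta_j\le\frac{\sin v}{\sqrt H\cos\theta_{j+1}}\le\frac1{\sqrt H\cos\omega}\quad(0\le j\le H),\qquad \delta_j\ge\frac{\sin a}{\sqrt H}\quad(1\le j<H). \tag{10}$$

In particular, $\cos\theta_{j+1}=(1-O(1/H))\cos\theta_j$. By (8), every station is at least $N^\epsilon/2$ and $H=O(\ln^2N)$, so

$$R_j/\sqrt H\to\infty\quad\text{uniformly in } j,v,U. \tag{11}$$

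It follows that, for $1\le j\le H$,

$$(R_j-R_{j+1}+2D)^2+f_R\le(1+o(1))\frac{R_j^2\sin^2v}{H\cos^2\theta_j}.$$

The corresponding cost at the last station is $(1+o(1))R_{H+1}^2$.

Given $v$, the points $\theta_1,\dots,\theta_H$ have intensity $H\cos\theta/\sin v$ on $(0,v)$. Write $r=(N-D)e^{-\sqrt H\theta}$. Averaging over $v$ and using (9), the expected cost per unit of $\theta$ is at most

$$(1+o(1))\frac{r^2}Z\Big(g(\theta)+\int_\theta^\omega g(v)\frac{\sin v}{\cos\theta}dv\Big)=(1+o(1))\frac{r^2}Z .$$

Since $|d\theta|=dr/(r\sqrt H)$, we may take $G(s,r)=(1+o(1))\,r/(Z\sqrt H)$. Then $\bar G(r)=(1+o(1))N^2/(2Z\sqrt H)$.

By (10), $r_0-r_1=O(N/\sqrt H)$ for relayed data. The same bound holds for data sent directly. So we may take $A=O(N^2/H)=o(N^2/\sqrt H)$, and Lemma 2 completes the proof. □

For $a\le\theta\le\omega$, the two terms of (9) are the shares of a sensor's battery spent on direct transmission and on relaying. As $\omega\to\pi/2$ with $\theta$ fixed, each share tends to one half.

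### C. Scheduling at Full Throughput

A direct transmission silences all other sensors at comparable or smaller radii. To keep the collector busy, we move packets through that region in large batches.

*Lemma 4:* The rule of Lemma 3 can be scheduled with lifetime at least $(1-o(1))\,2Z\sqrt H/N^2$, delay at most $H+O(H^{2/3})$, and throughput $1-o(1)$.

**Proof.** Put $B=\lfloor H^{1/3}\rfloor$ and $J=\lceil\sqrt H\ln(2+\Delta)/\sin a\rceil$. Fix an integer $q$ with

$$(q-1)\sin a>2(1+\Delta)/\cos\omega .$$

*Packets.* Divide the plane into $2B$ equal wedges at the origin, numbered consecutively. The *class* of an outcome of the rule is the vector $(\lfloor R_j\rfloor)_j$. Label each relayed outcome by its class, the wedge containing $\xi$, the index of its first station, and its route. Label each direct outcome by its source. There are finitely many labels. Cut the data of each label into packets, discarding the remainder, and attach to each packet some outcome with that label. For fixed $N$, the loss of lifetime vanishes as $\sigma\to0$.

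The class is independent of $\xi$, and the union of the cells of $V_N$ lies between the discs of radii $N-D$ and $N+D$. So, for small $\sigma$, the wedges hold equal numbers of packets of any one class, up to a factor $1+O(1/N)$.

Direct packets are sent first, one per slot. The classes are then served one after another. Fix a class, and let $(R_j)$ be the stations of one of its members.

*Timing.* Call the hop that ends at station $j$ *step $j$*. A *wave* contains at most one packet from each even wedge, or at most one from each odd wedge. A wave launched at time $t$ performs step $j$ in slot $t+j$, for $1\le j\le H+1$. Each packet waits at its source until the slot of its own first step.

A *batch* launched at time $t$ consists of $B$ waves, launched at $t,t+q,\dots,t+(B-1)q$. All its packets have reached their last station by slot $t+H+qB$. They are sent to the collector, one at a time, in the next $B^2$ slots. The delay is therefore at most $H+qB+B^2$.

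Batches are launched every $B^2+qB+J$ slots. While one batch is being delivered, earlier batches have finished, and later ones perform only steps $j\le H-J$.

If the fullest wedge has $m$ packets, then $\lceil2m/B\rceil$ batches suffice. They deliver $(1-O(1/N))\,2mB$ packets in at most $\lceil2m/B\rceil(B^2+qB+J)+H$ slots. As $\sigma\to0$ we have $m\to\infty$. Since $qB+J=o(B^2)$, the throughput is $1-o(1)$ for small enough $\sigma$.

*Interference.* Put $D'=3D+1$. In step $j$, the transmitter is within $D'$ of the segment $[R_j,R_{j-1}]$ on the packet's ray. The receiver is within $D'$ of the inner end of that segment. By (10) and (11), the hop has length at most $\Lambda_j:=2R_j/(\sqrt H\cos\omega)$ for large $H$. We show that the transmitter of any other packet is farther than $(1+\Delta)\Lambda_j$ from the receiver.

- A packet of the same wave travels on a ray at an angle of at least $\pi/B$. The distance is at least $R_j\sin(\pi/B)-2D'$, which suffices because $B=o(\sqrt H)$.
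- A packet of another moving wave performs a step $j'$ with $|j-j'|\ge q$. At least $q-1$ of the increments $\delta_1,\dots,\delta_{H-1}$ separate its segment from $R_j$. By (10) and (11), the distance is at least $(1-o(1))(q-1)R_j\sin a/\sqrt H$. This suffices by the choice of $q$.
- If a packet is being sent to the collector, then $j\le H-J$, so (10) gives $R_j\ge(2+\Delta)R_{H+1}$. The distance is at least $R_j/2-2D'$, which again suffices.

Finally, a hop to the collector has length at most $R_{H+1}+D'$. During it, every other transmitter is at radius at least $(2+\Delta)R_{H+1}-D'$. Thus (2) always holds for large $H$. The same separations show that no sensor has two tasks in one slot. □

We can now state the main result.

*Theorem 4:* Let $\alpha=d=2$, and let $h,N\to\infty$ in any manner. Then

$$L_h=(1+o(1))\,\frac{\Psi(h,N)}{N^2}.$$

Moreover, in the protocol model with any fixed $\Delta>0$ and sufficiently small packets, there are schedules with delay at most $h$, throughput $1-o(1)$, and lifetime $(1-o(1))L_h$.

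**Proof.** The upper bound is Theorem 3. For the schedules, and hence the lower bound, it suffices to treat sequences along which $\phi$ converges to some $\phi^*\in[0,\pi/2]$.

Suppose $\phi^*>0$. Fix $0<a<\omega<\phi^*$, and let $H=h-\lceil h^{3/4}\rceil$. Since $\phi\sqrt h\le\ln N$, condition (8) eventually holds for some fixed $\epsilon>0$. Lemma 4 then gives delay at most $h$ and lifetime $(1-o(1))\,2Z\sqrt h/N^2$. As $a\to0$ and then $\omega\to\phi^*$, we have $2Z\to\phi^*+\sin\phi^*\cos\phi^*$.

Suppose $\phi^*=0$. Fix $a,\omega,\epsilon$, and let $H=\lfloor((1-\epsilon)\ln N/\omega)^2\rfloor$, which is $o(h)$. Lemma 4 gives delay at most $h$ and lifetime

$$(1-o(1))(1-\epsilon)\frac Z\omega\cdot\frac{2\ln N}{N^2}.$$

Here $2\ln N\ge\Psi$, and $Z/\omega\to1$ as $a\to0$ and then $\omega\to0$. Letting $\epsilon\to0$ finishes the proof. □

## V. Scaling Implications

Consider first the plane with $\alpha=2$. Taking $h=n$ in Theorem 4 gives $L_\infty\sim2\ln N/N^2$. This matches the upper bound computed in [1] for the ring network. For equal energies and data, it removes the constant factor between the bounds in [1], for every fixed $M$ and every reception cost.

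For fixed $p\in(0,1)$, let $h_p$ be the least $h$ with $L_h\ge pL_\infty$. The ratio $\Psi/(2\ln N)$ is a continuous, strictly increasing function of $h/\ln^2N$. Inverting it gives

$$
\frac{h_p}{\ln^2N}\longrightarrow
\begin{cases}
(4p/\pi)^2, & p\le\frac12,\\[2pt]
\phi_p^{-2}, & p>\frac12,
\end{cases}
$$

where $\phi_p\in(0,\pi/2)$ solves $\sin(2\phi_p)/(2\phi_p)=2p-1$. As $p\to1$, this limit is asymptotic to $1/(3(1-p))$. The $N$-hop routes of [1] can thus be shortened to order $\ln^2N$ at an arbitrarily small loss. With $o(\ln^2N)$ hops, only a vanishing fraction of the lifetime remains.

The order of this lower bound is unchanged if only the *average* number of hops is limited to $h$. At least half of the data then uses at most $2h$ hops. Repeating the proof of Theorem 3 on that part of the data gives $N^2L\le(2+o(1))\Psi(2h,N)$.

When $\alpha>d$, much less shortening is possible. The table lists the order of $h$ that is necessary and sufficient for $L_h=\Theta(L_\infty)$.

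| Network | Hops needed | $N^\alpha L_h$ for large $h$ of smaller order |
|---|---|---|
| Line, $\alpha\ge2$ | $N$ | $\sim\mu h^{\alpha-1}$ |
| Plane, $\alpha>2$ | $N^{(\alpha-2)/(\alpha-1)}$ | $\sim\mu h^{\alpha-1}$ |
| Plane, $\alpha=2$ | $\ln^2N$ | $\sim\frac\pi2\sqrt h$ |

On the line, no strategy with a comparable lifetime can improve on the order of the hop count of nearest neighbor routing. In the plane, that order can be improved for every $\alpha\ge2$.

## VI. Conclusions and Future Work

We have found how many hops a regular sensor network needs in order to keep its functional lifetime. In the plane with $\alpha=2$, the tradeoff among lifetime, delay and protocol-model throughput is determined to first order, and throughput imposes no additional cost.

Several cases remain. For $\alpha>d$ we have not treated throughput, nor found the constant when $h$ is comparable to $N^\beta$. We have not considered absorption or unequal batteries. The schedule of Lemma 4 relies on the protocol model, and a model in which interference accumulates may give a different tradeoff. Finally, the error terms in Section IV decay slowly, so bounds suited to networks of moderate size would be useful.

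## Appendix

The first lemma collects standard facts about the eigenvalue (3). We include a proof for completeness.

*Lemma 5:* Let $\alpha>d$. Then $\mu>0$, and there is a continuous, strictly increasing, concave $\psi$ with $\psi(0)=0$ and $\psi(1)=1$ that satisfies (4). If $d=1$, then $\mu=(\alpha-1)\big(\frac{\pi}{\alpha\sin(\pi/\alpha)}\big)^\alpha$.

**Proof.** Consider all functions $\chi(t)=\int_0^t\chi'$ with $\chi'\in L^\alpha(t^{d-1}dt)$. Since $(1-d)/(\alpha-1)=\beta-1$, Hölder's inequality gives, for $t<u$,

$$|\chi(u)-\chi(t)|\le\|\chi'\|\Big(\frac{u^\beta-t^\beta}\beta\Big)^{1-1/\alpha}.$$

Continuous functions are dense in this $L^\alpha$ space, so the infimum (3) is unchanged over the larger class. The same inequality shows that $\mu>0$, and that the functions with $\|\chi'\|\le1$ are bounded and equicontinuous. Weak compactness and the Arzelà–Ascoli theorem give a minimizer $\psi$. Replacing $\psi'$ by $|\psi'|$ and rescaling, we may assume $\psi'\ge0$ and $\psi(1)=1$.

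The first variation in any direction $\chi$ gives

$$\int_0^1(\psi')^{\alpha-1}\chi'\,t^{d-1}dt=\mu\int_0^1\chi'(t)\int_t^1\psi(u)^{\alpha-1}u^{d-1}du\,dt .$$

This is (4), which shows that $\psi'$ is continuous, positive and nonincreasing on $(0,1)$.

For $d=1$, differentiating (4) and using $\psi'(1)=0$ gives $(\alpha-1)(\psi')^\alpha+\mu\psi^\alpha=\mu$. Separating variables,

$$\Big(\frac\mu{\alpha-1}\Big)^{1/\alpha}=\int_0^1(1-y^\alpha)^{-1/\alpha}dy=\frac\pi{\alpha\sin(\pi/\alpha)}.\qquad\square$$

*Lemma 6:* Let $\alpha=2$ and $h\ge3$. Under the weights (7), every route $(x_0,\dots,x_k)$ with $k\le h$ has price at least

$$1-2\theta(|x_0|)-6h^{-1/3}\ln h .$$

**Proof.** For $j<k$, put

$$\theta_j=\theta(|x_j|),\qquad c_j=\cos\theta_j,\qquad t_j=\max\Big\{0,\ 1-\frac{|x_{j+1}|}{|x_j|}\Big\}.$$

Hop $j$ has length at least $t_j|x_j|$, so its price is at least $c_j^2t_j^2$.

Let $m$ be the first index with $t_m>1-1/h$ or $c_m<h^{-1/6}$. It exists because $t_{k-1}=1$. In either case,

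$$c_m^2t_m^2\ge\cos^2\theta_m-2h^{-1/3}. \tag{12}$$

Let $W=\sum_{j<m}c_j^2t_j^2$. We may assume $W\le1$, since otherwise there is nothing to prove.

For $0\le t\le1-1/h$,

$$-\ln(1-t)-t=t^2\sum_{i\ge0}\frac{t^i}{i+2}\le t^2\Big(\frac12-\ln(1-t)\Big)\le2t^2\ln h .$$

Hence $\sqrt h\,(\theta_{j+1}-\theta_j)\le-\ln(1-t_j)\le t_j+2t_j^2\ln h$ for $j<m$. This includes outward hops, for which the left side is nonpositive.

We now use the concavity of the sine on $[0,\pi/2]$, the Cauchy–Schwarz inequality with $m\le h$, and the bound $c_j\ge h^{-1/6}$ for $j<m$:

$$
\begin{aligned}
\sin\theta_m-\sin\theta_0&\le\sum_{j<m}c_j(\theta_{j+1}-\theta_j)\\
&\le\frac1{\sqrt h}\sum_{j<m}c_jt_j+\frac{2\ln h}{\sqrt h}\sum_{j<m}c_jt_j^2\\
&\le\sqrt W+2h^{-1/3}\ln h .
\end{aligned}
$$

Thus $\sqrt W\ge\sin\theta_m-\eta$, where $\eta=\theta_0+2h^{-1/3}\ln h$. Since $0\le\sin\theta_m\le1$, it follows that $W\ge\sin^2\theta_m-2\eta$. Adding (12), the price is at least

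$$1-2\theta_0-4h^{-1/3}\ln h-2h^{-1/3}.$$

The claim follows because $\ln h\ge1$. □
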